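\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle#1,#2\rangle}
\newcommand\dd{\mathop{}\!\mathrm{d}}
\newcommand\wto{\rightharpoonup}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Perturbed solutions under a second-order sufficient condition
and the Radon--Nikod\'ym property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a $C^2$ function over a closed, convex subset of a
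Banach space near a point at which the usual second-order sufficient condition holds.
We show that every such problem has local solutions for a dense set of small linear
perturbations if and only if the space has the Radon--Nikod\'ym property.
In each space without this property, we construct a quadratic problem
with a Hessian of rank two for which no perturbation outside a hyperplane has a local solution.
We also characterize the spaces in which all small linear perturbations are solvable,
in the sense of local solutions for quadratic objectives
and in the sense of the localized problem for $C^2$ objectives.
Both classes contain infinite-dimensional spaces.
\end{abstract}

\noindent\textbf{MSC:} 49K40, 46B22, 90C48

\section{Introduction}
In finite dimensions, a minimizer which satisfies the second-order sufficient
condition (SSC) survives small perturbations under suitable constraint qualifications,
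and the local analysis of SQP methods rests on this fact,
see \cite{Robinson1982,Bonnans1994}.
Wachsmuth \cite{Wachsmuth2022} gave a quadratic problem in a Hilbert space
which satisfies the SSC, but has no local solution along a ray of linear perturbations.
This raises two questions.
Are such perturbations always exceptional?
And do they occur in every infinite-dimensional space?

In this note, we answer both questions for problems with a closed, convex feasible set.
If the space has the Radon--Nikod\'ym property (RNP),
Stegall's variational principle \cite{Stegall1978} gives solutions for generic small perturbations.
Our main result, Theorem~\ref{thm:RNP}, is a strong converse.
\emph{Every} Banach space without the RNP carries a quadratic problem which satisfies the SSC
and for which all linear perturbations admitting a local solution lie in one hyperplane.
This applies to $L^1(0,1)$, $L^\infty(0,1)$ and $C[0,1]$,
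and to the spaces of measures and of functions of bounded variation on $[0,1]$.
The objective depends on three scalar variables only.
Thus, it is weakly continuous, in contrast to the one in \cite{Wachsmuth2022}.
The feasible set is built from a suitable equivalent norm.
The answer to the second question is negative as well,
and Theorems~\ref{thm:quadratic} and~\ref{thm:smooth} identify the spaces concerned.

The closest earlier results are the characterizations of the RNP by the attainment of extrema.
They use nonconvex closed sets \cite{HuffMorris1976},
nonsmooth functions \cite{Lassonde2009}
or operators into general Banach spaces \cite{Bourgain1977},
and do not provide a smooth objective on a convex set.
Convex problems cannot serve either, since they are solvable for a dense set of
small perturbations in every Banach space \cite{BrondstedRockafellar1965}.
On a convex set without extreme points, a strictly concave function has no local minimizer,
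an observation which underlies the examples in \cite{Lindenstrauss1963}.
However, we assume only the failure of the RNP.
It is known that one can then renorm the space such that no point of the unit ball
is extreme in the bidual ball, see \cite{Bourgain1978,SchachermayerSersouriWerner1989}.
Our key step, Proposition~\ref{prop:norm}, sharpens this theorem:
a single functional detects the failure of extremality at all points of the ball.

\section{Second-order conditions and solvability of perturbed problems}
Let $X$ be a real Banach space, let $f \in C^2(X)$ in the sense of Fr\'echet
and let $C \subset X$ be closed and convex.
For $x^* \in X^*$, we study the problem
\begin{equation}\label{eq:P}
	\text{Minimize} \quad f(x) + \dual{x^*}{x} \quad\text{s.t.\ } x \in C
\end{equation}
and, for $\bar x \in C$ and a closed ball $B_\varepsilon(\bar x)$, the \emph{localized problem}
\begin{equation}\label{eq:Ploc}
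	\text{Minimize} \quad f(x) + \dual{x^*}{x} \quad\text{s.t.\ } x \in C \cap B_\varepsilon(\bar x).
\end{equation}
We write $\mathcal T_C(\bar x)$ for the closed cone generated by $C - \bar x$.
As in \cite{Wachsmuth2022}, the triple $(f,C,\bar x)$ \emph{satisfies the SSC}
if there are $\beta,\eta>0$ such that all $h \in \mathcal T_C(\bar x)$ obey
\begin{equation}\label{eq:SSC}
	f'(\bar x) h \ge 0
	\qquad\text{and}\qquad
	\Bigl( f'(\bar x) h \le \eta \norm{h} \;\Rightarrow\; f''(\bar x) h^2 \ge \beta \norm{h}^2 \Bigr).
\end{equation}
By \cite[Theorem~3.63(i), Remark~3.68]{BonnansShapiro2000},
the SSC yields $\delta,\varepsilon>0$ with
\begin{equation}\label{eq:growth}
	f(x) \ge f(\bar x) + \frac\delta2 \norm{x - \bar x}^2
	\qquad \forall x \in C \cap B_\varepsilon(\bar x).
\end{equation}
The next observation is taken from the proof of the finite-dimensional result in \cite{Wachsmuth2022}.

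\begin{lemma}\label{lem:localization}
	Suppose that \eqref{eq:growth} holds and that $\norm{x^*} < \delta\varepsilon/2$.
	Then, every global solution $\tilde x$ of \eqref{eq:Ploc} is a local solution of \eqref{eq:P} and
	\begin{equation}\label{eq:estimate}
		\norm{\tilde x - \bar x} \le 2 \delta^{-1} \norm{x^*}.
	\end{equation}
\end{lemma}
\begin{proof}
	We have
	$\frac\delta2 \norm{\tilde x - \bar x}^2 \le f(\tilde x) - f(\bar x) \le \norm{x^*} \norm{\tilde x - \bar x}$.
	This gives \eqref{eq:estimate}, and hence $\tilde x$ is an interior point of $B_\varepsilon(\bar x)$.
\end{proof}

Recall that $X$ has the RNP if and only if every bounded linear operator $T \colon L^1(0,1) \to X$
is of the form $T u = \int_0^1 u(\xi) g(\xi) \dd\xi$
with a bounded, Bochner measurable $g \colon (0,1) \to X$,
see \cite[Theorem~III.1.5, Corollary~V.3.8]{DiestelUhl1977}.
Reflexive spaces and separable dual spaces have the RNP.
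A \emph{quadratic form} is a function $q(x) = b(x,x)$ with $b$ bounded, symmetric and bilinear.
We call $f$ \emph{quadratic} if it is the sum of a quadratic form and a continuous affine function.

\begin{theorem}\label{thm:RNP}
	Let $X$ be a real Banach space.
	\begin{enumerate}[label=(\alph*)]
		\item
		Suppose that $X$ has the RNP.
		Let $(f,C,\bar x)$ satisfy the SSC and let $\delta,\varepsilon$ be as in \eqref{eq:growth}.
		Then, for all $x^*$ in a dense $G_\delta$ subset of the ball $\{\norm{x^*} < \delta\varepsilon/2\}$,
		problem \eqref{eq:P} has a local solution satisfying \eqref{eq:estimate}.
		\item
		Suppose that $X$ fails the RNP.
		Then, there exist a bounded, closed, convex set $C$ with nonempty interior,
		a quadratic function $f$ with a Hessian of rank two and $e \in X \setminus\{0\}$
		with the following properties.
		The point $0$ is the unique global minimizer of $f$ on $C$, the triple $(f,C,0)$ satisfies the SSC,
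		and \eqref{eq:P} has no local solution whenever $\dual{x^*}{e} \ne 0$.
	\end{enumerate}
\end{theorem}

Part (a) is a direct consequence of known results.
Stegall's principle \cite{Stegall1978} states that,
for a lower semicontinuous function $g$ which is bounded from below on a nonempty,
bounded, closed, convex subset $D$ of a space with the RNP,
the function $g + x^*$ attains its minimum on $D$ for all $x^*$ in a dense $G_\delta$ set.
We apply it to $g = f$ and $D = C \cap B_\varepsilon(\bar x)$ and use Lemma~\ref{lem:localization}.
Part (b) is proved in Section~\ref{sec:RNP}.

We turn to solvability for \emph{all} small perturbations.
We abbreviate ``weakly sequentially continuous'' by wsc.

\begin{theorem}\label{thm:quadratic}
	For a real Banach space $X$, the following are equivalent.
	\begin{enumerate}[label=(\roman*)]
		\item $X$ is reflexive and every quadratic form on $X$ is wsc.
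		\item Whenever $f$ is quadratic and $(f,C,\bar x)$ satisfies the SSC,
		problem \eqref{eq:P} has a local solution for all sufficiently small $x^*$.
	\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:smooth}
	For a real Banach space $X$, the following are equivalent.
	\begin{enumerate}[label=(\roman*)]
		\item $X$ is reflexive and every $\varphi \in C^2(X)$ is wsc on some ball around each point.
		\item Whenever $f \in C^2(X)$ and $(f,C,\bar x)$ satisfies the SSC, there is $\varepsilon>0$ such that
		the localized problem \eqref{eq:Ploc} has a global solution for all sufficiently small $x^*$.
	\end{enumerate}
\end{theorem}

In both theorems, (i) implies (ii) by the direct method:
for small $\varepsilon$, the objective of \eqref{eq:Ploc} is wsc on a weakly sequentially compact set.
By Lemma~\ref{lem:localization}, we even get local solutions of \eqref{eq:P} satisfying \eqref{eq:estimate}.
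The converse implications are proved in Section~\ref{sec:all}.
We do not know whether Theorem~\ref{thm:smooth} remains true
if (ii) only asks for local solutions of \eqref{eq:P}.

By Pitt's theorem, every bounded operator $\ell^p \to (\ell^p)^*$ is compact for $2 < p < \infty$.
Hence, these spaces satisfy Theorem~\ref{thm:quadratic}(i).
They violate Theorem~\ref{thm:smooth}(i), due to the polynomial $\sum_n x_n^{2k}$ with $2k \ge p$.
The spaces $L^p(0,1)$ with $1 < p < \infty$ contain a complemented copy of $\ell^2$ and violate both conditions.

An infinite-dimensional space which satisfies both conditions is the original space of
Tsirelson \cite{Tsirelson1974}.
It is reflexive and has a basis such that
$\norm{w_1 + \dots + w_n} \le 2 \max_i \norm{w_i}$
for any $n$ successive block vectors supported beyond the $n$th coordinate.
Weak sequential continuity of polynomials on this space is due to \cite{AlencarAronDineen1984}.
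For smooth functions, the corresponding phenomenon was found by H\'ajek \cite{Hajek1998} in $c_0$,
see \cite[Chapter~6]{HajekJohanis2014} for extensions.
We claim no novelty for the following version, but include a short proof.

\begin{proposition}\label{prop:Tsirelson}
	If $X$ is Tsirelson's space, every $\varphi \in C^2(X)$ is wsc on some ball around each point.
\end{proposition}
\begin{proof}
	Given $\hat x \in X$, we choose $r,L>0$ with $\norm{\varphi'}, \norm{\varphi''} \le L$ on $B_{7r}(\hat x)$.
	Assume that $x_k \wto x$ in $B_r(\hat x)$ and $\abs{\varphi(x_k) - \varphi(x)} \ge c > 0$ for all $k$.
	Let $N \ge 2$, $n := N^N$ and $\rho := 6r$.
	Approximating terms of the weakly null sequence $(x_k - x)$ by successive block vectors,
	we find terms $h_1,\dots,h_n$ of this sequence with
	$\norm{\sum_i a_i h_i} \le \rho \max_i \abs{a_i}$ for all $a \in \R^n$.
	In particular, $\sum_i \abs{\dual{x^*}{h_i}} \le \rho \norm{x^*}$ for all $x^* \in X^*$.

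	We draw a chain $\{1,\dots,n\} = I_0 \supset I_1 \supset \dots \supset I_N = \{j\}$
	with $\# I_l = N^{N-l}$ uniformly at random and set
	\[
		s_l := \sum_{i \in I_l} h_i, \qquad
		p_l := x + \frac1N \sum_{\nu=1}^l s_\nu, \qquad
		\tilde p_l := x + h_j + \frac1N \sum_{\nu=1}^l (s_\nu - h_j).
	\]
	The points $p_l, \tilde p_l$ lie in $B_{7r}(\hat x)$,
	and $p_0 = x$, $\tilde p_0 = x + h_j$, $p_N = \tilde p_N$.
	Given $I_0,\dots,I_{l-1}$, the point $p_{l-1}$ is fixed
	and each index belongs to $I_l$ with probability at most $1/N$.
	Hence, Taylor's formula bounds the expectation of $\abs{\varphi(p_l) - \varphi(p_{l-1})}$
	by $L (\rho + \rho^2/2) / N^2$.
	Given $I_0,\dots,I_{l-1}$ and $j$, the point $\tilde p_{l-1}$ is fixed
	and each index $i \ne j$ belongs to $I_l$ with probability at most $1/N$.
	Thus, the same bound holds for the points $\tilde p_l$.
	Summing along both paths gives $c \le L(2\rho + \rho^2)/N$, which is false for large $N$.
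\end{proof}

\section{Counterexample without the Radon--Nikod\'ym property}\label{sec:RNP}
Up to the values of $\beta$ and $\eta$, the SSC is invariant under a change to an equivalent norm.
Thus, we may identify an infinite-dimensional space with $\R^k \times Y$,
where $Y$ is a closed subspace of codimension $k$.
If the space fails the RNP, so does $Y$.

For a set $A \subset \R$ of positive Lebesgue measure $\abs{A}$,
let $\mathcal P(A)$ be the set of probability densities which vanish outside $A$.
Our model is the function $u \mapsto (\int \xi u(\xi) \dd\xi)^2$ on $\mathcal P((0,1))$.
No linear perturbation of it has a local maximizer,
since every density is the midpoint of two nearby densities with different means.
We transport this example by an operator $T$ and pass to the closure of the image.
The difficulty is that densities which concentrate at a point could contribute new maximizers to the closure.
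The first lemma rules this out.

\begin{lemma}\label{lem:operator}
	Suppose that $Y$ fails the RNP.
	Then, there exist a compact set $K \subset (-1,1)$ with $K = -K$ and $\abs{K}>0$
	and a bounded linear operator $T \colon L^1(K) \to Y$ with $T(u(-\,\cdot)) = -Tu$ for all $u$,
	such that the following holds.
	For every $y \in Y$ there is $\rho>0$ with
	\begin{equation}\label{eq:escape}
		\norm{T u - y} \ge 2
		\quad\text{for all $u \in \mathcal P(K)$ supported in an interval of length $\rho$.}
	\end{equation}
\end{lemma}
\begin{proof}
	Let $T_0 \colon L^1(0,1) \to Y$ be a bounded linear operator without an integral representation,
	and set $\Gamma(A) := T_0 \mathcal P(A)$.
	In this proof, $A$, $A'$ and $\Omega$ denote subsets of $(0,1)$ of positive measure.

	We begin with a standard exhaustion argument.
	Assume that, for every $k \in \mathbb N$, every $\Omega$ contains some $A$ with $\diam \Gamma(A) \le 1/k$.
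	A maximal disjoint family of such sets $A$ is countable and covers $(0,1)$ up to a null set.
	We define $g_k := T_0(\chi_A)/\abs{A}$ on each member $A$.
	Then, $\norm{T_0 u - \int_0^1 u g_k \dd\xi} \le \norm{u}_{L^1}/k$ for all $u \ge 0$.
	Moreover, $\Gamma(A \cap A') \subset \Gamma(A) \cap \Gamma(A')$ whenever $\abs{A \cap A'}>0$,
	and therefore $\norm{g_k - g_j} \le 1/k + 1/j$ a.e.
	The limit of $(g_k)$ represents $T_0$, a contradiction.
	After scaling $T_0$, we thus have a set $\Omega$ with
	\begin{equation}\label{eq:diameter}
		\diam \Gamma(A) > 8 \qquad \forall A \subset \Omega.
	\end{equation}

	Let $(y_n)_{n \ge 1}$ be dense in the range of $T_0$, which is separable.
	We fix $n$ and $A \subset \Omega$.
	By \eqref{eq:diameter}, there are $u \in \mathcal P(A)$ and $y^* \in Y^*$ with $\norm{y^*} = 1$
	and $\dual{y^*}{T_0 u - y_n} > 4$.
	Hence, the function $T_0^* y^* \in L^\infty(0,1)$ exceeds $\dual{y^*}{y_n} + 4$
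	on some $A' \subset A$, and this gives $\dist(y_n, \Gamma(A')) \ge 4$.
	This inequality is inherited by subsets of $A'$.
	By exhaustion and inner regularity, we obtain finitely many disjoint compact sets $A_{n,i} \subset \Omega$ with
	\[
		\dist(y_n, \Gamma(A_{n,i})) \ge 4
		\qquad\text{and}\qquad
		\Bigl\lvert \Omega \setminus \bigcup_i A_{n,i} \Bigr\rvert \le 2^{-n-1} \abs{\Omega}.
	\]
	The compact set $K_0 := \bigcap_n \bigcup_i A_{n,i} \subset (0,1)$ has measure at least $\abs{\Omega}/2$.

	We check \eqref{eq:escape} for $T_0$ and $K_0$. Let $y \in Y$.
	If $\norm{y - y_n} \ge 2$ for all $n$, then $\norm{T_0 u - y} \ge 2$ for all $u$, by density.
	Otherwise, we fix $n$ with $\norm{y - y_n} < 2$
	and choose $\rho>0$ smaller than the mutual distances of the sets $A_{n,i}$.
	If $u \in \mathcal P(K_0)$ is supported in an interval of length $\rho$,
	then $u \in \mathcal P(A_{n,i})$ for some $i$.
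	Thus, $\norm{T_0 u - y} \ge 4 - 2 = 2$.

	Finally, we set $K := K_0 \cup (-K_0)$ and
	$T u := T_0(\chi_{K_0} u) - T_0(\chi_{K_0} u(-\,\cdot))$.
	Then, \eqref{eq:escape} holds for every $\rho < \dist(K_0,-K_0)$
	which works for both $y$ and $-y$ in the previous step.
\end{proof}

\begin{proposition}\label{prop:norm}
	Suppose that $Z$ fails the RNP.
	Then, there exist an equivalent norm on $Z$ with closed unit ball $B$
	and a functional $\ell \in Z^*$ such that every $z \in B$ admits sequences $(z_k)$, $(d_k)$ in $Z$ with
	\begin{equation}\label{eq:split}
		z_k \to z, \qquad z_k \pm d_k \in B, \qquad \inf_k \ell(d_k) > 0.
	\end{equation}
	Consequently, for every $z^* \in Z^*$, the function $\ell^2 + z^*$ has no local maximizer on $B$.
\end{proposition}
\begin{proof}
	We write $Z = Y \times \R$, take $K$ and $T$ from Lemma~\ref{lem:operator} and define
	\[
		m(u) := \int_K \xi u(\xi) \dd\xi, \qquad
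		B := \operatorname{cl} \bigl\{ (T u + v, m(u)) \bigm| u \in \mathcal P(K),\ \norm{v}_Y \le 1 \bigr\}
	\]
	and $\ell(y,\tau) := \tau$.
	The set $B$ is bounded, closed and convex, and reflecting $u$ shows that $B = -B$.
	Using an even density, we see that $B$ contains $(v,0)$ whenever $\norm{v}_Y \le 1$.
	Since $B$ also contains a point with $\ell \ne 0$, the origin is an interior point.
	Thus, $B$ is the unit ball of an equivalent norm.

	Let $z = (y,\tau) \in B$ be the limit of $z_k = (T u_k + v_k, m(u_k))$,
	where $u_k \in \mathcal P(K)$ and $\norm{v_k}_Y \le 1$.
	We claim that the variances
	\[
		V_k := \int_K (\xi - m(u_k))^2 u_k(\xi) \dd\xi > 0
	\]
	are bounded away from zero.
	Otherwise, $V_k \to 0$ along a subsequence.
	We take $\rho$ from \eqref{eq:escape}
	and let $\tilde u_k \in \mathcal P(K)$ be the normalized restriction of $u_k$ to $[\tau - \rho/2, \tau + \rho/2]$.
	Since $m(u_k) \to \tau$, Chebyshev's inequality shows that $\tilde u_k$ is well defined
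	for large $k$ and that $\norm{\tilde u_k - u_k}_{L^1} \to 0$ along the subsequence.
	Hence, $\norm{T \tilde u_k - y}_Y \le 1 + o(1)$, in contradiction to \eqref{eq:escape}.

	Now, we set $w_k(\xi) := \frac12 (\xi - m(u_k)) u_k(\xi)$.
	Then, $\abs{w_k} \le u_k$ and $\int_K w_k \dd\xi = 0$, i.e., $u_k \pm w_k \in \mathcal P(K)$.
	Therefore, $d_k := (T w_k, m(w_k))$ satisfies $z_k \pm d_k \in B$ and $\ell(d_k) = V_k/2$.
	This proves \eqref{eq:split}.

	Finally, let $g := \ell^2 + z^*$ and $\lambda \in (0,1]$.
	For large $k$, we have
	\[
		\tfrac12 g(z_k + \lambda d_k) + \tfrac12 g(z_k - \lambda d_k)
		= g(z_k) + \lambda^2 \ell(d_k)^2 > g(z).
	\]
	The points $z_k \pm \lambda d_k$ belong to $B$.
	Since $d_k \in B$, their distance to $z$ in the new norm is at most $\lambda + o(1)$.
	As $\lambda$ was arbitrary, $z$ is not a local maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RNP}(b)]
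	We write $X = \R^2 \times Z$, equip $Z$ with the norm from Proposition~\ref{prop:norm}
	and scale $\ell$ such that $\norm{\ell} = 1$.
	With $\norm{(s,t,z)} := \abs{s} + \abs{t} + \norm{z}$, we define
	\[
		C := \bigl\{ (s,t,z) \in X \bigm| s^2 \le t,\ \norm{z} \le t,\ t \le \tfrac12 \bigr\},
		\qquad
		f(s,t,z) := t + s^2 - \ell(z)^2
	\]
	and $e := (1,0,0)$.
	The set $C$ is bounded, closed and convex with interior point $(0,\frac14,0)$,
	and the Hessian of $f$ has rank two.
	On $C$, we have $f \ge t - t^2 \ge t/2$, and $t = 0$ holds only at the origin.
	Thus, the origin is the unique global minimizer.

	We first verify \eqref{eq:SSC} with $\eta = 1/4$.
	Every $h = (s,t,z) \in \mathcal T_C(0)$ satisfies $\norm{z} \le t$, in particular, $f'(0) h = t \ge 0$.
	If $t \le \norm{h}/4$, then $\norm{z} \le \norm{h}/4$ and $\abs{s} \ge \norm{h}/2$. Hence,
	\[
		f''(0) h^2 = 2 s^2 - 2 \ell(z)^2 \ge \Bigl( \frac12 - \frac18 \Bigr) \norm{h}^2 = \frac38 \norm{h}^2 .
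	\]

	Next, let $(\tilde s, \tilde t, \tilde z)$ be a local solution of \eqref{eq:P} for $x^* = (s^*,t^*,z^*)$.
	In case $\tilde t > 0$, we fix the first two variables
	and find that $\tilde z / \tilde t$ is a local maximizer of $\ell^2 - z^*/\tilde t$ on $B$.
	This is excluded by Proposition~\ref{prop:norm}.
	Hence, $\tilde t = 0$ and the local solution is the origin.
	For small $\abs{s}$, the point $(s,s^2,0)$ is feasible with perturbed objective value $s^* s + (2 + t^*) s^2$.
	This forces $\dual{x^*}{e} = s^* = 0$.
\end{proof}

\begin{remark}
	The rank two is minimal.
	Indeed, a Hessian of rank at most one is semidefinite.
	If it is positive semidefinite, the quadratic problem is convex,
	and \eqref{eq:Ploc} is solvable for a dense set of $x^*$
	by the Br\o ndsted--Rockafellar theorem \cite{BrondstedRockafellar1965}.
	If it is negative semidefinite, \eqref{eq:SSC} gives $f'(\bar x) h \ge \eta \norm{h}$ on $\mathcal T_C(\bar x)$,
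	and $\bar x$ remains a local solution for $\norm{x^*} < \eta$.
\end{remark}

\begin{remark}
	If we require only the growth condition \eqref{eq:growth} instead of the SSC,
	the hyperplane can be replaced by a line.
	On $X = \R \times Z$, we take $C := \{ (t,z) \mid \norm{z}^2 \le t \le 1 \}$
	and $f(t,z) := t - \frac12 \ell(z)^2$, with the norm and $\ell$ as above.
	Then, $f \ge \frac14 (t^2 + \norm{z}^2)$ on $C$.
	As before, only the origin can be a local solution for $x^* = (t^*,z^*)$,
	and the feasible points $(\norm{z}^2, z)$ with small $z$ show that this requires $z^* = 0$.
\end{remark}

\begin{remark}
	In $X = L^1(0,1)$, non-existence can even persist under perturbations of the Hessian,
	and this already happens for $C := \{u \ge 0\}$.
	The example is in the spirit of \cite{Choi1997}.
	For $\xi \ne \zeta$, let $\kappa(\xi,\zeta) := (-1)^n$,
	where $2^{-n}$ is the length of the smallest dyadic interval containing both points, and set
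	\[
		f(u) := \int_0^1 \int_0^1 (2 + \kappa(\xi,\zeta)) u(\xi) u(\zeta) \dd\xi \dd\zeta .
	\]
	Since $f(u) \ge \norm{u}^2$ on $C$, the SSC holds at $0$.
	For a dyadic interval $I$ of length $2^{-n}$, the mean of $\kappa$ over $I \times I$ is $(-1)^n/3$.
	If $n$ is even and $I_\pm$ are the halves of $I$,
	the unit vector $h := (\chi_{I_+} - \chi_{I_-})/\abs{I}$ therefore satisfies $f''(0) h^2 = -4/3$.
	Given $u \in C \setminus \{0\}$, we choose $\alpha>0$ such that $A := \{u > \alpha\}$ has positive measure.
	Taking $I$ small around a density point of $A$, we get $f''(0) \tilde h^2 < -\norm{\tilde h}^2$ for $\tilde h := \chi_A h$.
	Moreover, $u \pm \lambda \tilde h \in C$ for small $\lambda$.
	Thus, $u$ is not a local minimizer on $C$ of any $g \in C^2(X)$ with $\norm{g''(u) - f''(0)} \le 1$.
	We do not know whether every space without the RNP carries such an example.
\end{remark}

\section{Counterexamples for particular perturbations}\label{sec:all}
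We still have to show that (ii) implies (i) in Theorems~\ref{thm:quadratic} and~\ref{thm:smooth}.
In both cases, we assume that (i) fails and construct a problem violating (ii).

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
	We write $X = \R \times Z$.
	It suffices to find a nonempty, bounded, closed, convex set $D \subset Z$,
	a quadratic form $q$ on $Z$ and $z^* \in Z^*$ such that $g := q + z^*$ has no local minimizer on $D$.
	Indeed, we can then homogenize as in \cite{Wachsmuth2022} and set
	\begin{equation}\label{eq:cone}
		C := \{ (t, t z) \mid t \ge 0,\ z \in D \},
		\qquad
		f(t,z) := M t^2 + q(z) + t \dual{z^*}{z}
	\end{equation}
	with $M := 1 - \inf_D g$.
	Here, $C$ is a closed, convex cone and $f$ is a quadratic form with
	$f(t,tz) = t^2 (M + g(z)) \ge t^2$ for $z \in D$.
	Since $D$ is bounded, the SSC holds at $0$, and \eqref{eq:growth} holds for some $\delta>0$ and all $\varepsilon>0$.
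	We add the perturbation $-\alpha t$ with $\alpha>0$.
	The origin is no longer a local solution,
	and a local solution $(t,tz)$ with $t>0$ would give a local minimizer $z$ of $g$ on $D$.
	Hence, there is no local solution for any $\alpha > 0$.

	If $X$ is not reflexive, James' theorem provides $z^* \in Z^*$ which does not attain its norm.
	We take $q = 0$ and let $D$ be the closed unit ball.

	Now, let $X$ be reflexive and let the quadratic form $q_0(x) = b(x,x)$ fail to be wsc.
	Then, there is a sequence $x_n \wto 0$ with $q_0(x_n) \to c \ne 0$,
	and we may assume $c = -1$ after multiplying $q_0$ by a constant.
	We write $Z = Y \times \R$.
	The distance from $x_n$ to any fixed closed subspace of finite codimension tends to zero.
	Thus, we can inductively choose $v_j$ in the subspace $\{ y \in Y \mid b(v_i,y) = 0 \ \forall i<j \}$
	as close to a subsequence of $(x_n)$ as we wish.
	After normalization, we have $v_j \wto 0$ and $b(v_i,v_j) = -\delta_{ij}$.
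	For $n \ge 1$ and $s \in [n,n+1]$, we define
	\[
		\gamma(s) := \cos\bigl(\tfrac\pi2 (s-n)\bigr) v_n + \sin\bigl(\tfrac\pi2 (s-n)\bigr) v_{n+1}.
	\]
	This curve is continuous with $q_0(\gamma(s)) = -1$ and $\gamma(s) \wto 0$ as $s \to \infty$.
	Let $D$ be the closed convex hull of the weakly compact set
	\[
		E := \{ (\gamma(s), 1/s) \mid s \ge 1 \} \cup \{0\},
	\]
	and let $g(y,\tau) := q_0(y) + \tau$.
	The set $\{ \sum_n a_n v_n \mid \norm{a}_{\ell^1} \le 2 \}$ is convex and contains the curve.
	It is weakly compact, since $v_n \wto 0$ makes $a \mapsto \sum_n a_n v_n$ weak-$*$-to-weak continuous.
	Hence, it contains the first component of every point of $D$.

	Assume that $z$ is a local minimizer of $g$ on $D$ and that $z \pm d \in D$.
	Then, $d = (\sum_n a_n v_n, \sigma)$ with $a \in \ell^1$, and
	\[
		\tfrac12 g(z + \lambda d) + \tfrac12 g(z - \lambda d) = g(z) - \lambda^2 \sum_n a_n^2
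		\qquad \forall \lambda \in [0,1].
	\]
	This implies $a = 0$, and then $g(z \pm \lambda d) = g(z) \pm \lambda\sigma$ implies $\sigma = 0$.
	Thus, $z$ is an extreme point of the weakly compact set $D$,
	and Milman's converse of the Krein--Milman theorem gives $z \in E$.
	However, $g(\gamma(s),1/s) = -1 + 1/s$ is strictly decreasing in $s$, so that only $z = 0$ remains.
	This is excluded as well, since $g(\lambda\gamma(s), \lambda/s) = -\lambda^2 + \lambda/s < 0$
	for all $\lambda \in (0,1]$ and $s > 1/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
	If $X$ is not reflexive, the problem \eqref{eq:cone} violates (ii), due to Lemma~\ref{lem:localization}.
	Otherwise, after a translation, some $\varphi \in C^2(X)$ is not wsc on any ball around $0$.
	We write $X = \R \times Y$ and $t_k := 4^{-k}$.
	There are points $x_k \to 0$, numbers $c_k>0$ and, for each $k$, a weakly null sequence $(y_{k,n})_n$ in $Y$ with
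	\[
		\norm{y_{k,n}} \le t_k, \qquad
		\abs{\varphi(x_k + (0,y_{k,n})) - \varphi(x_k)} \ge c_k
		\qquad \forall n .
	\]
	Here, we discarded the first components of the weakly null sequences.
	This is possible since these components tend to zero and $\varphi$ is Lipschitz continuous near $0$.

	Let $Y_0$ be the closed linear span of all $y_{k,n}$.
	Since $Y_0$ is separable, a sequence $(y_j^*)$ in the unit ball of $Y^*$ separates its points.
	We choose smooth functions $\psi_k \ge 0$ on $\R$ with $\psi_k(0) = 1$ and support in $(-c_k,c_k)$, and we define
	\[
		g_k(y) := \sum_{j \ge 1} 2^{-j} \dual{y_j^*}{y}^2
		+ \psi_k\bigl( \varphi(x_k + (0,y)) - \varphi(x_k) \bigr).
	\]
	Then, $g_k > 0$ on $Y_0$ and $g_k(y_{k,n}) \to 0$ as $n \to \infty$.
	Further, let $\theta_k \ge 0$ be smooth with support in $(t_k/2, 2 t_k)$ and $\theta_k(t_k) > 0$,
	scaled such that $\norm{\theta_k}_{C^2} (1 + \norm{\psi_k}_{C^2}) \le 2^{-k}$.
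	These supports are pairwise disjoint. We set
	\[
		C := \{ (t,y) \mid y \in Y_0,\ \norm{y} \le t \},
		\qquad
		f(t,y) := t^2 + \sum_{k \ge 1} \theta_k(t) g_k(y).
	\]
	Since $\varphi'$ and $\varphi''$ are locally bounded and $x_k \to 0$,
	the series converges locally uniformly together with its first two derivatives.
	Hence, $f \in C^2(X)$.
	Every term of the series vanishes near the origin.
	Thus, $f'(0) = 0$ and $f''(0)(t,y)^2 = 2t^2$, and the SSC holds at $0$.

	For the perturbation $-2 t_k t$, the objective becomes
	\[
		-t_k^2 + (t - t_k)^2 + \sum_{j \ge 1} \theta_j(t) g_j(y).
	\]
	It is strictly larger than $-t_k^2$ on $C$ and tends to $-t_k^2$ along the feasible sequence $((t_k, y_{k,n}))_n$.
	For any given $\varepsilon>0$, this sequence lies in $B_\varepsilon(0)$ if $k$ is large.
	Hence, \eqref{eq:Ploc} has no global solution for a sequence of perturbations tending to zero.
\end{proof}

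Altogether, the geometry of the space decides what the SSC guarantees for linearly perturbed problems.
Under the conditions of Theorems~\ref{thm:quadratic} and~\ref{thm:smooth},
all small perturbations of quadratic and of $C^2$ problems, respectively, have local solutions.
Under the RNP, generic small perturbations do.
In every other Banach space, local solutions can be absent for all perturbations outside a hyperplane.

\end{document}
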